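# On a Short Proof of Consistency for Instantaneous Rigid Motion Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Camera motion can be estimated from noisy image velocities by eliminating the unknown depths and minimizing the sum of the $q$-th powers of the absolute residuals, where $q\ge 1$. Zhang and Tomasi proved that this estimator is consistent under isotropic noise and several regularity conditions, using a ten-step uniform convergence argument. We give a short, self-contained proof that needs no uniform convergence. We assume independent, identically distributed measurements, isotropic noise with a finite $q$-th moment, image positions without point masses, and a non-degenerate, non-ambiguous scene. These conditions follow from the original ones. Under them the estimate converges almost surely to the true motion, up to the sign of the translation, which the loss cannot detect.

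## 1 Introduction

Every image velocity measured by a moving camera brings with it a new unknown, the depth of the observed point. It is therefore not obvious that more measurements lead to an arbitrarily accurate estimate of the camera's motion. Zhang and Tomasi [9, Theorem 5] showed that, under isotropic noise and suitable regularity conditions, they do, provided that depth is eliminated by a normalized projection.

Two features of the problem make their proof long. The normalized projection is discontinuous at the focus of expansion, and the rotational velocity ranges over an unbounded set. Both obstruct the uniform law of large numbers on which the proof is built.

Consistency, however, requires only a lower bound on the empirical risk of the estimate. We may thus lower the loss to zero at the focus of expansion, which makes it lower semicontinuous. We also write the rotation in homogeneous coordinates, so that the estimates always have limit points. Each limit point then satisfies one inequality, and this inequality excludes both infinite rotations and incorrect finite motions. The only limit theorems we use are the ordinary strong law of large numbers and Fatou's lemma.

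Section 2 sets up the estimator and the homogeneous coordinates, and Section 3 describes the work on which we build. Section 4 establishes consistency and recovers the original theorem, and Section 5 concludes. The two short arguments behind Section 4 are given in full in the appendices.

## 2 Problem Statement

We use the model of [9]. A motion is a pair $\alpha=(\mathbf t,\omega)\in\mathbb R^3\times\mathbb R^3$ with $\|\mathbf t\|=1$, and the true motion is $\alpha_0=(\mathbf t_0,\omega_0)$. The velocity measured at image position $\mathbf x=(x_1,x_2)$ is

$$\mathbf u=C(\mathbf x)+\mathbf n,\qquad C(\mathbf x)=p(\mathbf x)A(\mathbf x)\mathbf t_0+B(\mathbf x)\omega_0 .$$

Here $\mathbf n\in\mathbb R^2$ is noise, the inverse depth $p\ge0$ is an unknown measurable function, and

$$A(\mathbf x)=\begin{bmatrix}1&0&-x_1\\0&1&-x_2\end{bmatrix},\qquad B(\mathbf x)=\begin{bmatrix}-x_1x_2&1+x_1^2&-x_2\\-1-x_2^2&x_1x_2&x_1\end{bmatrix}.$$

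As in [9, Appendix C], the measurements $(\mathbf x_i,\mathbf u_i)$ are independent copies of $(\mathbf x,\mathbf u)$. We write $E_m$ for the average over the first $m$ of them, and $E$ for the expectation over $(\mathbf x,\mathbf u)$ with all parameters held fixed.

Let $Q(\mathbf a)=(a_2,-a_1)^T/\|\mathbf a\|$ for $\mathbf a\ne0$, and $Q(0)=(1,0)^T$. In both cases $Q(\mathbf a)$ is a unit vector orthogonal to $\mathbf a$. The depth-free residual is

$$h(\alpha,\mathbf x,\mathbf u)=Q(A(\mathbf x)\mathbf t)^T(\mathbf u-B(\mathbf x)\omega).$$

Fix $q\ge1$ throughout. The *empirical*, *true* and *noise-free* risks are

$$R_m(\alpha)=E_m|h(\alpha,\mathbf x,\mathbf u)|^q,\quad R(\alpha)=E|h(\alpha,\mathbf x,\mathbf u)|^q,\quad R_{free}(\alpha)=E|h(\alpha,\mathbf x,C(\mathbf x))|^q .$$

At the true motion only noise is left in the residual, so

$$R(\alpha_0)=E\,|Q(A(\mathbf x)\mathbf t_0)^T\mathbf n|^q\le E\|\mathbf n\|^q. \tag{1}$$

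The estimator of [9] is a minimizer of $R_m$. More generally, $\hat\alpha_m$ will denote any estimator such that

$$\limsup_{m\to\infty}\,[R_m(\hat\alpha_m)-R_m(\alpha_0)]\le0\quad\text{almost surely}. \tag{2}$$

Replacing $\mathbf t$ by $-\mathbf t$ leaves $|h|$ unchanged, so none of the three risks can determine the sign of the translation. We accordingly measure error by

$$d(\alpha,\alpha_0)=\min_{\pm}\|(\pm\mathbf t,\omega)-\alpha_0\|.$$

This convention is not explicit in [9], and we return to it in Section 4.4.

For the analysis, we represent a motion by its *homogeneous coordinates*

$$\theta(\alpha)=(\mathbf t,s,s\omega),\qquad s=\frac1{1+\|\omega\|}.$$

They lie in the compact set

$$K=\{(\mathbf t,s,\mathbf w)\in\mathbb R^7:\ \|\mathbf t\|=1,\ s\ge0,\ s+\|\mathbf w\|=1\}.$$

A point of $K$ with $s>0$ represents the motion $(\mathbf t,\mathbf w/s)$, while $s=0$ stands for an infinitely fast rotation. For $\theta=(\mathbf t,s,\mathbf w)\in K$, define

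$$g(\theta,\mathbf x,\mathbf u)=\begin{cases}|Q(A(\mathbf x)\mathbf t)^T(s\mathbf u-B(\mathbf x)\mathbf w)|^q&\text{if }A(\mathbf x)\mathbf t\ne0,\\[2pt] 0&\text{otherwise.}\end{cases}$$

The whole proof turns on the inequality

$$E\,g(\theta,\mathbf x,\mathbf u)\le s^qR(\alpha_0), \tag{3}$$

about which we show two things under the assumptions of Section 4.1:

- Every solution of (3) represents a finite motion with zero noise-free risk.
- Almost surely, every limit point of $\theta(\hat\alpha_m)$ is a solution of (3).

These take the place of the two properties that [9] calls *infinite-sample unbiasedness* and *finite-sample convergence*.

## 3 Previous Work

### 3.1 Consistent Motion Estimation

The estimator and its consistency theorem are due to Zhang and Tomasi [8, 9]. Their proof first bounds the noise-free risk in terms of the excess true risk. It then isolates a neighborhood of the focus of expansion, estimates the oscillation of the loss in $\mathbf t$ and in $\omega$, partitions the parameter space, truncates the image plane, and finally bounds the estimated rotation. We know of no later proof of the theorem.

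We borrow from [9] the symmetrization of the noise and the convexity bound in (4) below, both of which occur in its Appendices A and B. The homogeneity of the loss is also used there, in the last step of Appendix C, to bound the rotation after uniform convergence has been established.

In later work, Jaegle, Phillips and Daniilidis [4] developed robust algorithms around the same residual, citing the earlier consistency result. Zeng et al. [7] constructed a consistent and asymptotically efficient estimator for a different model, with two views and independent, identically distributed Gaussian noise.

### 3.2 General Consistency Arguments

Applying the strong law to the infimum of a loss over a small neighborhood is Wald's method [6], and Appendix B is an instance of it. Its formulation in terms of limit points belongs to the theory of epi-convergence; see Hess [2]. Adjoining points at infinity to the parameter space is also classical, and was used by Kiefer and Wolfowitz [5].

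Huber [3] treated lower semicontinuous losses on noncompact spaces. He divides the loss by a growth function to confine the estimate to a compact set, and then argues within that set. Our factor $s^q$ is a normalization of this kind. Unbounded linear parameters, such as $\omega$, have also been studied for separable regression models by Fasano and Maronna [1].

We invoke none of these results, and claim no new general principle. Our contribution is the reduction of the motion problem to (3), which makes a separate confinement stage unnecessary. We also observe that planar isotropy by itself replaces the small-noise hypothesis of [9], even for $q=1$.

## 4 Consistency

**Definition 1** *The estimator $\hat\alpha_m$ is* consistent *if $d(\hat\alpha_m,\alpha_0)\to0$ in probability, and* strongly consistent *if this holds almost surely.*

### 4.1 Noise and scene model

The noise is *isotropic* if its conditional distribution given $\mathbf x$ is invariant under rotations of the plane. This distribution may depend on $\mathbf x$, and need not have a density. The following notions are from [9, Definitions 3 and 4].

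**Definition 2** *The scene is* non-degenerate *if there are no unit vector $\mathbf t$ and vector $\mathbf w\ne0$ such that $Q(A(\mathbf x)\mathbf t)^TB(\mathbf x)\mathbf w=0$ almost surely.*

*It is* non-ambiguous *if $R_{free}(\alpha)=0$ implies $d(\alpha,\alpha_0)=0$.*

*It is* stably non-ambiguous *if for each $\epsilon>0$ there is a $\delta>0$ such that $R_{free}(\alpha)<\delta$ implies $d(\alpha,\alpha_0)<\epsilon$.*

We work with four assumptions:

- **(A1)** $E\|\mathbf n\|^q<\infty$.
- **(A2)** The noise is isotropic.
- **(A3)** $P(\mathbf x=\mathbf y)=0$ for every $\mathbf y\in\mathbb R^2$.
- **(A4)** The scene is non-degenerate.

### 4.2 Infinite-sample unbiasedness

Isotropic noise looks the same along every direction of projection, so a wrong motion gains nothing from its choice of direction. Meanwhile, any systematic part of its residual strictly increases the risk. In homogeneous coordinates this reasoning covers infinite rotations as well.

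**Theorem 1** *Assume (A1)–(A4). If $\theta=(\mathbf t,s,\mathbf w)\in K$ satisfies (3), then $s>0$ and $R_{free}(\mathbf t,\mathbf w/s)=0$.*

*Proof.* Given in Appendix A. □

### 4.3 Finite-sample convergence

By (2), the estimate asymptotically fits the data at least as well as the true motion does. The next result says that this comparison survives passage to a limit in $K$.

**Theorem 2** *Assume (A1), and let $\hat\alpha_m$ satisfy (2). Then, almost surely, every limit point of the sequence $\theta(\hat\alpha_m)$ satisfies (3).*

*Proof.* Given in Appendix B. □

Together, the two theorems yield the main result.

**Theorem 3** *Let $q\ge1$, assume (A1)–(A4), and let $\hat\alpha_m$ satisfy (2). Then, almost surely, the sequence $\hat\alpha_m$ is bounded and all its limit points are zeros of $R_{free}$. If the scene is also non-ambiguous, then $\hat\alpha_m$ is strongly consistent.*

*Proof.* Fix a sequence of measurements for which the conclusion of Theorem 2 holds. Since $K$ is compact, every subsequence of $\theta(\hat\alpha_m)$ has a further subsequence converging to some $(\mathbf t,s,\mathbf w)$, and this limit satisfies (3). By Theorem 1, $s>0$, so the corresponding estimates converge to $(\mathbf t,\mathbf w/s)$, which is a zero of $R_{free}$. This proves the first claim. In a non-ambiguous scene the only zeros are $(\pm\mathbf t_0,\omega_0)$, and hence $d(\hat\alpha_m,\alpha_0)\to0$. □

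### 4.4 Comparison with the original theorem

Theorem 5 of [9] asserts that a minimizer of $R_m$ is consistent when the noise is isotropic, the scene is non-degenerate and stably non-ambiguous, and the following conditions hold:

1. $\lim_{\epsilon\to0}\sup_{\mathbf y}P(\|\mathbf x-\mathbf y\|<\epsilon)=0$.
2. $E\|\mathbf x\|^{2q}<\infty$.
3. $\sup_{\mathbf x}E(\|\mathbf n\|^q\mid\mathbf x)<\infty$.
4. $\sup_{\mathbf x}p(\mathbf x)<\infty$.
5. $\inf_{\mathbf x}P(\|\mathbf n\|\le\epsilon\mid\mathbf x)>0$ for every $\epsilon>0$.

Condition 1 implies (A3), and condition 3 implies (A1). A stably non-ambiguous scene is non-ambiguous, and a minimizer satisfies (2). Theorem 3 therefore contains the original theorem for every $q\ge1$, with almost sure convergence in place of convergence in probability.

Conditions 2, 4 and 5 are not needed, nor are the uniformity in condition 3 and the stability of non-ambiguity. Zhang and Tomasi remark that condition 5 can be dropped for $q>1$, and show this for $q=2$. For $q=1$ they motivate it by a scalar example with noise $\pm1$. Appendix A shows why that example has no isotropic counterpart in the plane: every noise vector is orthogonal to some direction.

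The original statement uses $\|\alpha-\alpha_0\|$ where we use $d$. If $\mathbf t$ ranges over the whole sphere and signs are distinguished, then no scene is stably non-ambiguous, because $R_{free}(-\mathbf t_0,\omega_0)=0$. To give the statement content, one can identify $\mathbf t$ with $-\mathbf t$, as we did. Alternatively, one can keep the Euclidean distance and restrict $\mathbf t$ to a set containing $\mathbf t_0$, such as a hemisphere.

Theorem 3 covers this second reading too, since a restricted minimizer still satisfies (2). At any given $\alpha$, the residual is continuous in the motion for all $\mathbf x$ except at most one. Conditions 1, 2 and 4 thus make $R_{free}$ continuous, by dominated convergence with a multiple of $(1+\|\mathbf x\|^2)^q$ as the bound. Hence $R_{free}(\hat\alpha_m)\to0$ almost surely, and stable non-ambiguity gives convergence in whichever distance is used to define it.

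## 5 Conclusion

We have derived the consistency theorem of Zhang and Tomasi from a single inequality on a compact set of homogeneous motion parameters. Under (A1)–(A4) and non-ambiguity, the estimate converges almost surely, up to the sign of the translation. Because the loss is nonnegative and is only ever bounded from below, the argument needs no continuity estimates, no moments of the image positions, and no bound on the inverse depth. Like the original proof, it gives no rate of convergence.

## A Proof of Theorem 1

We show that the systematic part of the residual is dominated by every projection of the noise, and must therefore vanish.

Define two functions of $\mathbf x$ alone,

$$\mathbf v=Q(A(\mathbf x)\mathbf t),\qquad b=\mathbf v^T\big(sC(\mathbf x)-B(\mathbf x)\mathbf w\big).$$

The equation $A(\mathbf x)\mathbf t=0$ reads $(t_1,t_2)=t_3\mathbf x$, and has at most one solution since $\mathbf t\neq0$. By (A3), $g(\theta,\mathbf x,\mathbf u)=|b+s\mathbf v^T\mathbf n|^q$ almost surely.

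Fix a unit vector $\mathbf e\in\mathbb R^2$ and let $z=s\,\mathbf e^T\mathbf n$. By (A2), given $\mathbf x$, the projections of $\mathbf n$ onto all unit vectors have the same distribution. Thus (1) and (A1) give $s^qR(\alpha_0)=E|z|^q<\infty$. For the same reason, we may replace $s\mathbf v^T\mathbf n$ by $z$ or by $-z$ in computing $Eg$. Convexity then gives

$$E\,g(\theta,\mathbf x,\mathbf u)=E\,\frac{|b+z|^q+|b-z|^q}{2}\ \ge\ E\Big(\frac{|b+z|+|b-z|}{2}\Big)^q=E\max(|b|,|z|)^q. \tag{4}$$

By (3), the nonnegative variable $\max(|b|,|z|)^q-|z|^q$ has expectation zero. That is,

$$|b|\le s\,|\mathbf e^T\mathbf n|\quad\text{almost surely}.$$

Outside a single null set, this holds for a countable dense set of unit vectors $\mathbf e$, and then by continuity for all of them. Choosing $\mathbf e$ orthogonal to $\mathbf n$ shows that $b=0$ almost surely.

If $s=0$, then $\|\mathbf w\|=1$ and $\mathbf v^TB(\mathbf x)\mathbf w=-b=0$ almost surely, contrary to (A4). Hence $s>0$, and $R_{free}(\mathbf t,\mathbf w/s)=E|b/s|^q=0$. □

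## B Proof of Theorem 2

Following Wald [6], we bound the loss from below by countably many fixed functions, and apply the ordinary strong law to each.

The function $g$ is nonnegative, continuous on the open set where $A(\mathbf x)\mathbf t\ne0$, and zero elsewhere. It is therefore lower semicontinuous in $(\theta,\mathbf x,\mathbf u)$. For each closed ball $U\subset\mathbb R^7$ that has rational center and radius and meets $K$, let

$$g_U(\mathbf x,\mathbf u)=\min_{\theta'\in U\cap K}g(\theta',\mathbf x,\mathbf u).$$

This function is measurable: $\{g_U\le c\}$ is the projection of a closed set along the compact factor $U\cap K$, and so is closed.

The strong law holds for nonnegative variables whether or not their mean is finite. Together with (1), (2) and (A1), it shows that almost surely

$$E_m\,g_U\to E\,g_U\ \text{ for all }U,\qquad \limsup_{m\to\infty}R_m(\hat\alpha_m)\le R(\alpha_0)<\infty. \tag{5}$$

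Fix a sequence of measurements satisfying (5). Write $\theta_m=\theta(\hat\alpha_m)=(\mathbf t_m,s_m,\mathbf w_m)$, and suppose that $\theta_m\to\theta=(\mathbf t,s,\mathbf w)$ along a subsequence. If $\theta$ is interior to $U$, then $\theta_m\in U$ for all large $m$ in the subsequence. The definitions of $g_U$ and $g$ then give

$$E_m\,g_U\le E_m\,g(\theta_m,\mathbf x,\mathbf u)\le s_m^q\,R_m(\hat\alpha_m).$$

Passing to the limit with (5), we obtain $E\,g_U\le s^qR(\alpha_0)$.

Finally, take such balls $U_1,U_2,\dots$, each with $\theta$ in its interior, whose radii tend to zero. Lower semicontinuity and Fatou's lemma give

$$E\,g(\theta,\mathbf x,\mathbf u)\le E\liminf_{j\to\infty} g_{U_j}\le\liminf_{j\to\infty}E\,g_{U_j}\le s^qR(\alpha_0),$$

which is (3). □
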